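# Instance-Optimal Model Parsimony in Nonstationary Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel learner that follows a drifting target must discard most of its data. Worst-case regret bounds do not say whether it discards the right data on the stream it actually receives. We give a learner that is nearly optimal on every input sequence.

The target is a Gaussian process in space and time with any known bounded kernel. The competitor is any learner, linear or not, that sees all inputs in advance, stores them for free, and retains at most $B\ge1$ nats of information about future labels. This includes every learner with $B$ bits of state. Our learner sees the inputs online and stores $O(B/\eta^2)$ of them, with two scalars each. Its expected dynamic regret is at most $1+\eta$ times that of the competitor, under logarithmic or square loss.

This model order does not depend on the horizon, the dimension, the kernel's spectrum or the form of the drift. For logarithmic loss we prove that it is optimal. We also show that $O(\gamma/\eta)$ atoms, chosen online, match exact Gaussian process regression within a factor $1+\eta$, where $\gamma$ is the information gain. This bound is optimal as well.

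## I. Introduction

Consider a robot that learns a map while both the terrain and its own position change. Some of what it has learned will be needed again, some concerns places it will never revisit, and some is out of date. With bounded memory, it must decide what to keep before it knows which is which.

Kernel methods make this decision explicit. The model is a combination of kernel atoms centered at stored inputs, and the number of atoms is the *model order*. Bedi, Koppel, Rajawat and Sadler [1] asked how model order should be balanced against dynamic regret. For their method, DynaPOLK, they state regret $O(1+T\sqrt\epsilon+W_T)$ at model order $O(\epsilon^{-p})$. Here $T$ is the horizon, $p$ the input dimension and $W_T$ the path length of the comparators.

A bound of this form does not distinguish one route of the robot from another. It also becomes trivial under drift of constant speed, such as the moving classes in the experiments of [1]. Under persistent drift even the best learner may have linear regret, so the useful question is how close to the best one can come.

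**Dynamic regret.** In round $t$ the learner receives an input $x_t$, announces a density $\pi_t$, and observes $y_t=f_t^\star(x_t)+\xi_t$. The noises $\xi_t$ are independent standard Gaussians. We compare the learner with a predictor that knows the current target:
$$
\mathbf{Reg}_T=\mathbb E\sum_{t=1}^T\log\frac{\mathcal N(y_t;f_t^\star(x_t),1)}{\pi_t(y_t)} .\tag{1}
$$
For point predictions $\hat y_t$ and square loss, the corresponding regret is $\mathbf{Reg}^{\rm sq}_T=\mathbb E\sum_t(\hat y_t-f_t^\star(x_t))^2$.

We show that one online dictionary learner nearly matches, on every input sequence, the best bounded-memory learner designed for that sequence.

### A. Related Work and Contributions

Updating a kernel model and then projecting it onto a dictionary is the basis of sparse online Gaussian processes [2], kernel recursive least squares [3], and the methods of [1], [4], [5]. Sampling by online leverage scores was introduced in [6] and adapted to kernels in [7]. For adversarial labels, [8], [9] bound the dictionary size sufficient for near-optimal static regret under spectral decay, and [10] obtains dynamic regret bounds by subspace approximation. Batch sparse Gaussian processes are analyzed in [11]. These results do not compare a learner with the best use of a given memory on a given stream.

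The closest antecedent of our benchmark is [12]. If the past and future of a process share $B$ nats, its *predictive information* [13], then a window of $B/\epsilon$ observations loses at most $\epsilon$ per round. That error is additive, and under slow drift it can far exceed the regret itself. Prediction under an information constraint is studied in [14] for time-invariant linear systems.

| Reference | Labels | Benchmark | Stored inputs | Regret |
|---|---|---|---|---|
| [1] | arbitrary | per-round minimizers | $O(\epsilon^{-p})$ | $O(1+T\sqrt\epsilon+W_T)$ |
| [8] | arbitrary, bounded | fixed function | $\tilde O(T^{2a/(1-a^2)})$ | $\tilde O(T^{a/(1+a)})$ |
| [12] | stochastic | exact posterior | $B/\epsilon$ | benchmark $+\,\epsilon T$ |
| **Theorem 1** | Gaussian process | exact posterior | $\Theta(\gamma/\eta)$ | $(1+\eta)\times$ benchmark |
| **Theorem 2** | Gaussian process | any clairvoyant learner of capacity $B$ | $\Theta(B/\eta^2)$ | $(1+\eta)\times$ benchmark |

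*Table I. Related guarantees. In the second row, $a$ is the growth exponent of the effective dimension. The first two rows allow adversarial labels and are not implied by our results.*

**Contributions.** Theorem 1 shows that a randomized dictionary reproduces the predictions of exact Gaussian process regression to a prescribed relative accuracy, with no spectral assumption and no logarithmic overhead. Theorem 2, the main result, shows that under a hard budget the same method competes with every clairvoyant learner of bounded capacity. Theorem 3 shows that both model orders are optimal.

Several ingredients are borrowed. The update and projection follow [2], and the sampling rule is a variant of those in [6], [7]. Charging residuals to insertions is the principle of residual-based sampling [15]. Clearing a full memory and comparing phase by phase comes from paging [16], [17].

The main difficulty is that the projection errors are not small: the algorithm may discard its entire update in most rounds. We show that the discarded parts are spread so thinly over directions that later inputs can detect only a small fraction of them.

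## II. Non-Stationary Learning

**Drifting targets.** Let $\kappa$ be a positive semidefinite kernel on $\mathcal X\times\mathbb N$, known to the learner. The target $(x,t)\mapsto f_t^\star(x)$ is a centered Gaussian process with covariance $\kappa$, independent of the noise. The dependence of $\kappa$ on time is unrestricted. It may describe gradual drift, scheduled changes, recurring regimes or translation. Write $z_t=(x_t,t)$. All logarithms are natural.

**Metrics of Non-Stationarity.** For an interval $I$ of rounds, let $K_I=[\kappa(z_t,z_u)]_{t,u\in I}$ and define the information gain
$$
\gamma(I)=\tfrac12\log\det(\mathrm{Id}+K_I),\qquad \gamma_T=\gamma([1,T]).
$$
The exact posterior predictor has regret $\gamma_T$ (see [18]). The regret of any other learner is $\gamma_T$ plus the expected sum of the Kullback–Leibler divergences from the exact predictive densities to its own. By Fischer's inequality, $\gamma$ is subadditive over disjoint intervals.

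The predictive information of the stream is
$$
B_T=\max_t\ \mathsf I(y_1,\dots,y_{t-1};\,y_t,\dots,y_T),
$$
where $\mathsf I$ denotes mutual information. Under persistent drift, $B_T$ can stay bounded while $\gamma_T$ grows linearly.

**Competitors.** A *clairvoyant learner* has a state $S_t$, with $S_1$ constant. It predicts from $S_t$, and it computes $S_{t+1}$ from $S_t$, $y_t$ and fresh randomness. Its rules are arbitrary measurable maps, which may depend on $t$, on $\kappa$ and on the whole sequence $x_1,\dots,x_T$. It has *capacity* $B$ if
$$
\mathsf I(S_t;\,y_t,\dots,y_T)\le B\quad\text{for all }t.\tag{2}
$$
A learner with $B$ bits of state has capacity $B$. The exact posterior predictor, which stores everything, has capacity $B_T$.

## III. Algorithm Definition

**Reproducing Kernel Hilbert Space.** Let $\mathcal H$ be the RKHS of $\kappa$ and put $v_t=\kappa(z_t,\cdot)$. A round with $v_t=0$ will cost nothing and change nothing, so we assume $v_t\ne0$.

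The learner keeps a dictionary $D$ of past rounds, weights $w_i>0$, and a function $f\in\operatorname{span}\{v_i:i\in D\}$. Let $P_D$ be the orthogonal projection onto this span. The weights define an approximate posterior precision
$$
A=\mathrm{Id}+\sum_{i\in D}w_i\,v_i\otimes v_i .
$$

**Functional Update.** The learner takes a gradient step preconditioned by $A$. It uses the variance and gain
$$
s_t=\langle v_t,A^{-1}v_t\rangle,\qquad g_t=\frac{A^{-1}v_t}{1+s_t}.\tag{3}
$$

**Model Order Control.** The new atom is kept with a probability that increases with $s_t$. Its weight is chosen so that the update of $A$ is unbiased.

> **Algorithm 1.** Parameters: $\epsilon\in(0,1]$ and a budget $M\in\mathbb N\cup\{\infty\}$.
>
> Initialize $D=\emptyset$, $f=0$, $\ell=0$. For $t=1,2,\dots$:
> 1. Receive $x_t$ and compute (3). Predict $\hat y_t=f(z_t)$ and $\pi_t=\mathcal N(\hat y_t,1+s_t)$.
> 2. Receive $y_t$ and set $\tilde f=f+(y_t-\hat y_t)g_t$.
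> 3. With probability $q_t=s_t/(\epsilon+s_t)$, add $t$ to $D$ with weight $w_t=1/q_t$.
> 4. Set $f=P_D\tilde f$ and increase $\ell$ by $c_t=\log(1+s_t)$.
> 5. If $|D|=M$ or $\ell\ge\epsilon M$, reset $D=\emptyset$, $f=0$, $\ell=0$.

Only kernel evaluations at stored inputs and at the current input are needed. Let $K_D$ be the Gram matrix of $D$ and let $\mathbf k=[\kappa(z_i,z_t)]_{i\in D}$. Then
$$
A^{-1}v_t=v_t-\sum_{i\in D}\big[(K_D+\operatorname{diag}(1/w))^{-1}\mathbf k\big]_iv_i,\qquad
P_Dv_t=\sum_{i\in D}[K_D^\dagger\mathbf k]_iv_i .
$$
The persistent state consists of at most $M$ time-stamped inputs, two scalars for each, and the counter $\ell$.

## IV. Balancing Regret and Model Parsimony

We use two assumptions.

**Assumption 1.** The kernel satisfies $\kappa(z,z)\le X^2$ for all $z$.

**Assumption 2.** The input sequence is arbitrary but fixed in advance.

An *epoch* is the interval of rounds between consecutive resets, or between a reset and an end of the stream. We call the random choices in Step 3 the *coins*. Their probabilities do not involve labels. Hence the dictionaries, the variances $s_t$ and the epochs are independent of the target and the noise.

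Our first result relates model order to information gain. Its proof is in Appendix A.

**Lemma 1.** *Consider an epoch $I$ with a given first round.*

1. *We have $\mathbb E\sum_{t\in I}c_t\le8\,\mathbb E\gamma(I)$. The expected number of insertions is at most $8\,\mathbb E\gamma(I)/\epsilon$.*
2. *After Step 4 of any round, the part $I'$ of the epoch played so far satisfies $2\gamma(I')\le\epsilon|D|+2\ell$, for every outcome of the coins.*

Next we compare the algorithm with the exact posterior given the earlier labels *of the same epoch*. Let $\bar y_t$ and $\bar s_t$ be the mean and variance of $f_t^\star(x_t)$ under this posterior. Put
$$
\bar c_t=\log(1+\bar s_t),\quad \delta_t=\bar y_t-\hat y_t,\quad
\beta_t=\frac{1+\bar s_t}{1+s_t},\quad \psi_t=\beta_t-1-\log\beta_t\ge0 .
$$
Then $\sum_{t\in I}\bar c_t=2\gamma(I)$. The total divergence from $\mathcal N(\bar y_t,1+\bar s_t)$ to $\pi_t$ over the epoch is
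$$
\Delta(I)=\frac12\sum_{t\in I}\Big(\psi_t+\frac{\delta_t^2}{1+s_t}\Big).
$$
If the epochs are $I_1,\dots,I_N$, it follows that
$$
\mathbf{Reg}_T=\mathbb E\sum_{i=1}^N\big[\gamma(I_i)+\Delta(I_i)\big].\tag{4}
$$
The central estimate is the following, proved in Appendix C.

**Proposition 1.** *Consider an epoch $I$ with a given first round. If $J$ is a deterministic interval that always contains $I$, then*
$$
\mathbb E\Delta(I)\le122\,\epsilon\,\mathbb E\gamma(I)+8\,\epsilon\,\gamma(J).
$$

Without resets, this gives an approximation to exact Gaussian process regression.

**Theorem 1.** *With $M=\infty$, the expected model order of Algorithm 1 is at most $8\gamma_T/\epsilon$, and*
$$
\mathbf{Reg}_T\le(1+130\epsilon)\,\gamma_T .
$$

*Proof.* There is one epoch. Apply Lemma 1, Proposition 1 and (4) with $I=J=[1,T]$. ∎

Under persistent drift $\gamma_T$ grows linearly, so a finite budget is needed. The next lemma bounds what a competitor gains by keeping its state across one of our resets.

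**Lemma 2.** *On any interval $I=[a,b]$, a clairvoyant learner has regret at least $\gamma(I)-\mathsf I(S_a;y_I)$. Its square-loss regret on $I$ is at least*
$$
\sum_{t\in I}\bar s_t-2(1+X^2)\,\mathsf I(S_a;y_I),
$$
*where $\bar s_t$ is the posterior variance given $y_a,\dots,y_{t-1}$.*

*Proof.* Let $Y_t=(S_a,y_a,\dots,y_{t-1})$ and let $\mathsf h$ denote differential entropy. The prediction in round $t$ is generated from $Y_t$ and independent randomness. Its expected logarithmic loss is therefore at least $\mathsf h(y_t\mid Y_t)$. By the chain rule,
$$
\sum_{t\in I}\big[\mathsf h(y_t\mid Y_t)-\mathsf h(\xi_t)\big]=\gamma(I)-\mathsf I(S_a;y_I),\tag{5}
$$
which proves the first claim.

For the second, let $e_t$ be the least mean-square error in estimating $f_t^\star(x_t)$ from $Y_t$. The learner's square-loss regret in round $t$ is at least $e_t$, and $e_t\le\bar s_t\le X^2$. Gaussians maximize entropy at a given variance, so $\mathsf h(y_t\mid Y_t)-\mathsf h(\xi_t)\le\frac12\log(1+e_t)$. By (5),
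$$
\sum_{t\in I}\log\frac{1+\bar s_t}{1+e_t}\le2\,\mathsf I(S_a;y_I).
$$
Finally, $\bar s_t-e_t\le(1+X^2)\log\frac{1+\bar s_t}{1+e_t}$. ∎

We can now state the main result.

**Theorem 2.** *Let $\epsilon\le1/32$, and let $M$ be an integer with*
$$
M\ge\frac{B+\log(1+X^2)}{\epsilon^2}.
$$
*Algorithm 1 never stores more than $M$ atoms. For every horizon, every input sequence and every clairvoyant learner $\mathcal L$ of capacity $B$:*

1. *$\mathbf{Reg}_T\le(1+680\epsilon)\,\mathbf{Reg}_T(\mathcal L)$.*
2. *If $\epsilon'=(1+X^2)\epsilon\le1/32$, then $\mathbf{Reg}^{\rm sq}_T\le(1+680\epsilon')\,\mathbf{Reg}^{\rm sq}_T(\mathcal L)$.*

*Proof of (1).* Put $G=\mathbb E\sum_i\gamma(I_i)$. The first round of each epoch is determined by earlier coins, and conditioning on those coins does not change the law of the data. We may therefore apply Lemma 1 and Proposition 1 to each epoch conditionally and add the results.

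Every epoch except possibly the last ends with $\epsilon|D|+\ell\ge\epsilon M$. Lemma 1(1) then gives
$$
\mathbb E[N-1]\le\frac{16G}{\epsilon M}.\tag{6}
$$

We now choose the intervals for Proposition 1. For the first epoch take $J_1=[1,T]$. Subadditivity gives $\gamma(J_1)\le G$.

For $i\ge2$, let $J_i$ start with $I_i$ and end at the first round at which its information gain reaches $\frac32\epsilon M$, or at $T$ if there is no such round. This interval depends only on the first round of $I_i$.

If the epoch is still running when the gain reaches $\frac32\epsilon M$, then Lemma 1(2) gives $\epsilon|D|+2\ell\ge3\epsilon M$, which forces a reset. Hence $I_i\subseteq J_i$. One round adds at most $\frac12\log(1+X^2)$ to the gain, so
$$
\gamma(J_i)\le\tfrac32\epsilon M+\tfrac12\log(1+X^2)\le\tfrac32\epsilon M+\tfrac12\epsilon^2M .
$$
Proposition 1 and (6) yield
$$
\mathbb E\sum_i\Delta(I_i)\le122\epsilon G+8\epsilon\big(G+24G+8\epsilon G\big)\le324\epsilon G.\tag{7}
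$$
By (4), $\mathbf{Reg}_T\le(1+324\epsilon)G$.

For the competitor, apply Lemma 2 on each interval of a realized partition and then average over the coins. The information term is zero on $I_1$ and at most $B$ on each later interval. Using (6) and $B\le\epsilon^2M$,
$$
\mathbf{Reg}_T(\mathcal L)\ge G-B\,\mathbb E[N-1]\ge(1-16\epsilon)G .
$$
The claim follows because $(1+324\epsilon)/(1-16\epsilon)\le1+680\epsilon$.

*Proof of (2).* Put $Q=\mathbb E\sum_t\bar s_t$, so that $Q\ge2G$. Given the coins, $f_t^\star(x_t)-\bar y_t$ is orthogonal to $\delta_t$. By (7),
$$
\mathbf{Reg}^{\rm sq}_T=Q+\mathbb E\sum_t\delta_t^2\le Q+2(1+X^2)\,324\epsilon G\le(1+324\epsilon')Q .
$$
Lemma 2 and (6) give
$$
\mathbf{Reg}^{\rm sq}_T(\mathcal L)\ge Q-32\epsilon'G\ge(1-16\epsilon')Q .
$$
Divide as before. ∎

We next show that these model orders cannot be reduced. Call an online learner a *dictionary learner* if it announces Gaussian densities with mean $f_t(z_t)$, where $f_t\in\operatorname{span}\{v_i:i\in D_t\}$, $D_1=\emptyset$ and $D_{t+1}\subseteq D_t\cup\{t\}$. Its atoms, coefficients and variances may depend on all data seen so far. In particular, label-dependent pruning as in [1] is allowed.

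**Theorem 3.** *For all integers $B,n\ge1$, there are a kernel with $X=1$ and $n$ input sequences, each with $B_T\le B$ and $\gamma_T\le2Bn$, for which the following holds. Suppose an online learner either*

- *(a) is a dictionary learner whose expected model order is at most $Bn^2/5$ in every round, or*
- *(b) has at most $Bn^2/5$ bits of state, with free access to past inputs.*

*Then on at least one of these sequences*
$$
\mathbf{Reg}_T\ge\Big(1+\frac1{50n}\Big)\gamma_T .
$$

On these sequences the exact posterior is itself a competitor of capacity $B$. Taking $n$ of order $1/\eta$ shows that the factor $1+\eta$ requires $\Omega(\gamma_T/\eta)$ atoms in Theorem 1 and $\Omega(B/\eta^2)$ atoms in Theorem 2(1).

*Proof.* Put $k=2Bn$, so that the allowed size is $kn/10$. Use the linear kernel on the unit ball of $\mathbb R^{kn}$, with no dependence on time. Split the standard basis vectors $\mathbf e_i$ into $n$ blocks of size $k$. Sequence $j$ has two stages. The first presents $\mathbf e_i/\sqrt n$ for every $i$, with label $y_i$. The second presents $\mathbf e_i$ for each $i$ in block $j$, with label $y_i'$. Choose $j$ uniformly at random.

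Define $y_i'$ for all $i$, using independent noises. The pairs $(y_i,y_i')$ are independent, and each has squared correlation
$$
\varrho^2=\frac1{2(n+1)}\in\Big[\frac1{4n},\frac1{2n}\Big].
$$
The mutual information within a pair is $i_0=-\frac12\log(1-\varrho^2)\in[\varrho^2/2,\varrho^2]$. Hence $B_T\le ki_0\le B$. Also $\gamma_T\le\frac12\operatorname{tr}K_{[1,T]}=k$. It suffices to show that $\mathbf{Reg}_T-\gamma_T$ is at least $k/(50n)$ on average over $j$.

(a) Let $Z_i$ be $y_i$ scaled to unit variance. The exact predictive law of $y_i'$ is $\mathcal N(\sqrt2\varrho Z_i,\,2(1-\varrho^2))$. If atom $i$ is absent at the end of the first stage, the learner's mean for $y_i'$ is zero. Whatever variance it chooses, its divergence is then at least $\frac12\log(1+\varrho^2Z_i^2)$. This is at least $1/(10n)$ when $|Z_i|\ge1$.

Since $\Pr(|Z_i|\ge1)>0.3$, the expected number of absent atoms with $|Z_i|\ge1$ is at least $0.3kn-0.1kn$. Each lies in block $j$ with probability $1/n$, independently of the first stage. The average excess regret is thus at least $k/(50n)$.

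(b) Let $S$ be the state after the first stage. We use Lieb's form of the entropy power inequality [19]: for independent random vectors $U,V$ with densities and finite second moments, and for $\lambda\in[0,1]$,
$$
\mathsf h(\sqrt\lambda\,U+\sqrt{1-\lambda}\,V)\ge\lambda\,\mathsf h(U)+(1-\lambda)\,\mathsf h(V).
$$
We have $y'/\sqrt2=\varrho Z+\sqrt{1-\varrho^2}\,Z'$, where $Z'$ is standard Gaussian and independent of $(Z,S)$. Applying the inequality conditionally on $S$ gives
$$
\mathsf I(S;y')\le\varrho^2\,\mathsf I(S;Z)\le\varrho^2kn/10 .
$$
The blocks of $y'$ are independent, so $S$ carries on average at most $\varrho^2k/10$ nats about block $j$. The information gains of the two stages sum to $\gamma_T+ki_0$. Applying Lemma 2 to both stages gives average excess regret at least $ki_0-\varrho^2k/10\ge k/(10n)$. ∎

**Parameter Selection.** For relative error $\eta\le1$ in logarithmic loss, take $\epsilon=\eta/680$ and $M=\lceil(B+\log(1+X^2))/\epsilon^2\rceil$. Neither choice involves $T$. Equivalently, for $X=1$ and $M/B$ large, the best ratio that a dictionary learner of order $M$ can guarantee against capacity $B\ge1$ is
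$$
1+\Theta\big(\sqrt{B/M}\big).
$$
We have not optimized the constants.

## V. Examples

The following are consequences of the theorems. We report no numerical experiments.

**Persistent drift.** Let $\kappa((x,t),(x',t'))=\kappa_0(x,x')(1-\alpha)^{|t-t'|/2}$, as in [20], and let $\phi$ be the feature map of $\kappa_0$. Past and future labels are independent given $f_t^\star$. Moreover, $f^\star_{t+j}$ equals $(1-\alpha)^{j/2}f_t^\star$ plus an independent process. Revealing that process can only increase the information about $f_t^\star$, so
$$
B_T\le\max_t\frac12\log\det\Big(\mathrm{Id}+\sum_{j=0}^{T-t}(1-\alpha)^j\phi(x_{t+j})\otimes\phi(x_{t+j})\Big)\le\frac{X^2}{2\alpha}.
$$
One finite budget therefore matches exact regression within a factor $1+\eta$ for every horizon and every route. The domain need not be compact or finite-dimensional.

**Comparison with windows.** Take $\kappa\equiv1$, the limit of slow drift at a single location. Then $\gamma_T=\frac12\log(1+T)$. A predictor that uses only the last $H$ labels has regret at least $\frac T2\log(1+\frac1{H+1})$. It needs $H=\Omega(T/\log T)$ to come within a constant factor of $\gamma_T$. Theorem 1 uses $O(\eta^{-1}\log T)$ atoms.

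**Tuned algorithms.** Every finite-precision implementation of DynaPOLK, a random-feature method or a recurrent network satisfies (2), with $B$ its number of label-dependent bits. Theorem 2 applies even if its features, architecture and step sizes were optimized for the actual input sequence.

**Non-Gaussian targets.** Given the coins, Algorithm 1 is linear in the labels and its variances are fixed. Its regret is therefore a nondecreasing affine function of the second-moment matrix of $(f_t^\star(x_t))_t$. Its regret under the Gaussian model thus also bounds its regret for any target, independent of the noise, whose second-moment matrix is at most $K_{[1,T]}$. This includes every deterministic target in the unit ball of $\mathcal H$.

## VI. Conclusion

In Gaussian process regression, a dictionary chosen online and without looking at labels nearly matches any bounded-capacity memory designed with knowledge of all inputs. The required model order is determined by the competitor's capacity and the desired accuracy, and we have found its order of growth.

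The results assume a known kernel, stochastic noise, and inputs that do not react to the learner. Classification losses and closed-loop inputs remain open. The lower bound $\Omega(B/\eta^2)$ concerns capacity as defined in (2). We do not know whether a smaller dictionary suffices against competitors limited to $B$ physical bits.

## Appendix A: Proof of Lemma 1

Throughout the appendices, fix an epoch and number its rounds $1,\dots,\tau$. A subscript $t$ on $A$, $D$ or $f$ denotes the value at the start of round $t$. At $\tau+1$ we use the value before any reset. All operators act on the finite-dimensional span of the $v_t$. On that span we may write $f_t^\star(x_t)=\langle\theta,v_t\rangle$, with $\theta$ standard Gaussian.

The exact posterior of $\theta$ within the epoch has precision, gain and mean
$$
\bar A_t=\mathrm{Id}+\sum_{j<t}v_j\otimes v_j,\qquad
\bar g_t=\frac{\bar A_t^{-1}v_t}{1+\bar s_t},\qquad
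\bar f_t=\sum_{j<t}\bar g_j\,\iota_j .
$$
The innovations $\iota_t=y_t-\bar y_t\sim\mathcal N(0,1+\bar s_t)$ are independent of each other and of the coins.

Let $\mathbb E_t$ denote expectation given the coins and innovations before round $t$. These determine whether $t\le\tau$. Write
$$
\mathsf S[a]=\mathbb E\sum_{t\le\tau}a_t .
$$
We repeatedly use the following telescoping rule. If $U_t\ge0$ and $\mathbb E_t[U_{t+1}-U_t]\le\mathbb E_t[b_t-a_t]$ for $t\le\tau$, then $\mathsf S[a]\le U_1+\mathsf S[b]$. All expectations are finite, since there are finitely many coin outcomes and the data are Gaussian.

*Part (1).* Let $\omega_t=1/q_t$ if $t$ is inserted, and $\omega_t=0$ otherwise. Then $A_{t+1}=A_t+\omega_t\,v_t\otimes v_t$ and $\mathbb E_t\omega_t=1$. By the determinant lemma,
$$
\mathbb E_t\log\frac{\det A_{t+1}}{\det A_t}
=q_t\log(1+\epsilon+s_t)
=\int_0^1\frac{s_t\,du}{1+u(\epsilon+s_t)}
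\ge\frac{c_t}{1+\epsilon}.\tag{8}
$$
The last step uses $1+u(\epsilon+s_t)\le(1+\epsilon)(1+us_t)$.

Since $A_t+\bar A_t-\mathrm{Id}\succeq\bar A_t$, the increment of $\log\det(A_t+\bar A_t-\mathrm{Id})$ is at most $\log(1+(1+\omega_t)\bar s_t)$. By Jensen's inequality, its conditional mean is at most $\log(1+2\bar s_t)\le2\bar c_t$.

Telescoping $U_t=\log\det(A_t+\bar A_t-\mathrm{Id})-\log\det A_t$, which is nonnegative and starts at zero, gives
$$
\mathsf S[c]\le2(1+\epsilon)\,\mathsf S[\bar c]\le8\,\mathbb E\gamma(I).\tag{9}
$$
The bound on insertions follows from $\epsilon q_t\le s_t/(1+s_t)\le c_t$.

*Part (2).* Add the operators $v_j\otimes v_j$, $j\le t$, to $A_{t+1}$ one at a time. Since $A_{t+1}\succeq A_j$, the $j$th addition raises the log-determinant by at most $c_j$. The resulting operator dominates $\bar A_{t+1}$, so
$$
2\gamma(I')=\log\det\bar A_{t+1}\le\log\det A_{t+1}+\ell .
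$$
Finally, $\log\det A_{t+1}=\sum_{j\in D}\log(1+\epsilon+s_j)\le\epsilon|D|+\ell$. ∎

## Appendix B: Preliminary Technical Results

Write $\|h\|_A^2=\langle h,Ah\rangle$, and put $\tilde A_t=A_t+v_t\otimes v_t=\mathbb E_tA_{t+1}$. Note that $\tilde A_tg_t=\bar A_{t+1}\bar g_t=v_t$.

The first lemma controls the errors in the variance and the gain.

**Lemma 3.** *Let $V_t=(1+\bar s_t)\|\bar g_t-g_t\|^2_{\tilde A_t}$. Then $\mathsf S[\psi+V]\le2\epsilon\,\mathsf S[\bar c]$.*

*Proof.* Put $E_t=A_t-\bar A_t$ and
$$
U_t=\operatorname{tr}(E_t\bar A_t^{-1})-\log\det A_t+\log\det\bar A_t .
$$
This is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $A_t\bar A_t^{-1}$. Hence $U_t\ge0$ and $U_1=0$.

Expanding the square with $\tilde A_t=\bar A_{t+1}+E_t$ gives
$$
V_t=(1+\bar s_t)\Big[\langle\bar g_t,E_t\bar g_t\rangle-\frac{\bar s_t}{1+\bar s_t}+\frac{s_t}{1+s_t}\Big]
=(1+\bar s_t)\langle\bar g_t,E_t\bar g_t\rangle+1-\beta_t .
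$$
Now $\mathbb E_tE_{t+1}=E_t$ and $\bar A_{t+1}^{-1}=\bar A_t^{-1}-(1+\bar s_t)\,\bar g_t\otimes\bar g_t$. The trace term of $U_t$ therefore has mean increment $-V_t+1-\beta_t$.

By (8), the determinant terms have mean increment at most
$$
\bar c_t-\frac{c_t}{1+\epsilon}=\log\beta_t+\frac{\epsilon c_t}{1+\epsilon}.
$$
Thus $\mathbb E_t[U_{t+1}-U_t]\le-V_t-\psi_t+\epsilon c_t/(1+\epsilon)$. Telescope and apply the first inequality of (9). ∎

The second lemma shows that discarded residuals cannot concentrate. Let $R_t=\mathrm{Id}-P_{D_t}$ and $r_t=R_tv_t$. Let $\chi_t$ indicate that round $t$ is *not* inserted.

The operator $A_t$ commutes with $R_t$ and is the identity on its range. Consequently
$$
\|r_t\|^2\le s_t,\qquad R_tg_t=\frac{r_t}{1+s_t}.\tag{10}
$$

**Lemma 4.**

1. *Let $u_t=\sum_{j<t}h_j\iota_j$, where each vector $h_j$ is determined by the coins up to and including round $j$. Then*
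$$
\mathsf S[\chi\langle u,r\rangle^2]\le\epsilon\,\mathsf S[(1+\bar s)\|h\|^2].
$$
2. *Let $C\succeq0$ be deterministic, and put $\Phi_t=\mathrm{Id}-(\mathrm{Id}+R_tCR_t)^{-1}$. Then*
$$
\mathsf S[\chi\langle r,\Phi r\rangle]\le\epsilon\log\det(\mathrm{Id}+C).
$$

*Proof.* Let $n_t=r_t/\|r_t\|$, with $n_t=0$ if $r_t=0$. An insertion subtracts $n_t\otimes n_t$ from $R_t$. Since $(1-q_t)\|r_t\|^2\le(1-q_t)s_t=\epsilon q_t$,
$$
\mathbb E_t[\chi_t\,r_t\otimes r_t]\preceq\epsilon q_t\,n_t\otimes n_t=\epsilon\,\mathbb E_t[R_t-R_{t+1}].\tag{11}
$$

For (1), take $U_t=\|R_tu_t\|^2$. The innovation $\iota_t$ is centered and independent of the past and of the current coin. Therefore
$$
\mathbb E_tU_{t+1}\le U_t-\langle u_t,\mathbb E_t[R_t-R_{t+1}]u_t\rangle+(1+\bar s_t)\,\mathbb E_t\|h_t\|^2 .
$$
Apply (11) and telescope.

For (2), take $U_t=\log\det(\mathrm{Id}+R_tCR_t)$. It changes only at an insertion with $r_t\neq0$. In that case the new determinant is the principal minor of $\mathrm{Id}+R_tCR_t$ on $n_t^\perp$. Cramer's rule gives
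$$
U_t-U_{t+1}=-\log\big(1-\langle n_t,\Phi_tn_t\rangle\big)\ge\langle n_t,\Phi_tn_t\rangle .
$$
Apply (11) and telescope from $U_1=\log\det(\mathrm{Id}+C)$. ∎

## Appendix C: Proof of Proposition 1

Let $C=\sum_{t\in J}v_t\otimes v_t$, so that $\log\det(\mathrm{Id}+C)=2\gamma(J)$. Let $\Phi_t$ be as in Lemma 4.

Put $\rho_t=\chi_tr_t/(1+s_t)$. After an insertion, $\tilde f$ already lies in the span of the dictionary. Otherwise the projection removes the component given by (10). In both cases
$$
f_{t+1}=f_t+(g_t-\rho_t)(\iota_t+\delta_t).
$$

The distance from $f_t$ to $\bar f_t$ need not be small. We therefore subtract from $\bar f_t$ the part of each discarded update that the inputs in $J$ can barely detect. Define
$$
\zeta_t=(\mathrm{Id}+R_tCR_t)^{-1}\rho_t,\qquad
u_t=\sum_{j<t}(\bar g_j-\zeta_j)\iota_j,\qquad
a_t=\sum_{j<t}\langle\zeta_j,v_t\rangle\iota_j ,
$$
and set $d_t=u_t-f_t$. These quantities are used only in the analysis. The vectors $\rho_t$ and $\zeta_t$ lie in the range of $R_t$ and vanish on insertion. We have $d_1=0$, $\langle d_t,v_t\rangle=\delta_t-a_t$, and
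$$
d_{t+1}=\big[d_t-(g_t-\rho_t)\delta_t\big]+\big[\bar g_t-g_t+\rho_t-\zeta_t\big]\iota_t .\tag{12}
$$

**Step 1: a descent relation.** Take $U_t=\|d_t\|_{A_t}^2$. Averaging over $\iota_t$ removes the cross term between the two parts of (12), so we bound the parts separately.

If $t$ is not inserted, then $A_{t+1}\rho_t=\rho_t$ and $R_t(d_t-g_t\delta_t)=R_tu_t-\rho_t\delta_t$. If it is inserted, then $\rho_t=0$. In both cases
$$
\|d_t-(g_t-\rho_t)\delta_t\|^2_{A_{t+1}}
=\|d_t-g_t\delta_t\|^2_{A_{t+1}}+2\delta_t\langle u_t,\rho_t\rangle-\delta_t^2\|\rho_t\|^2 .
$$
The average of the first term on the right over the coin is
$$
\begin{aligned}
\|d_t-g_t\delta_t\|^2_{\tilde A_t}
&=U_t+(\delta_t-a_t)^2-2\delta_t(\delta_t-a_t)+\frac{s_t\delta_t^2}{1+s_t}\\
&=U_t+a_t^2-\frac{\delta_t^2}{1+s_t}.
\end{aligned}
$$
The second term satisfies
$$
2\delta_t\langle u_t,\rho_t\rangle\le\frac{\delta_t^2}{2(1+s_t)}+2\chi_t\langle u_t,r_t\rangle^2 .
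$$

For the innovation part of (12), note that $\|\rho_t-\zeta_t\|_{A_{t+1}}=\|\rho_t-\zeta_t\|$. This part therefore contributes at most $2V_t+2(1+\bar s_t)\,\mathbb E_t\|\rho_t-\zeta_t\|^2$. Telescoping gives
$$
\frac12\,\mathsf S\Big[\frac{\delta^2}{1+s}\Big]
\le\mathsf S[a^2]+2\,\mathsf S[(1+\bar s)\|\rho-\zeta\|^2]+2\,\mathsf S[\chi\langle u,r\rangle^2]+2\,\mathsf S[V].\tag{13}
$$

**Step 2: the first two terms.** Condition on all the coins. The innovations remain independent and $I\subseteq J$, so
$$
\mathsf S[a^2]=\mathbb E\sum_{j<t\le\tau}(1+\bar s_j)\langle\zeta_j,v_t\rangle^2\le\mathsf S[(1+\bar s)\langle\zeta,C\zeta\rangle].
$$
Since $\rho_t-\zeta_t=R_tCR_t\zeta_t$ and $R_t\zeta_t=\zeta_t$,
$$
\langle\zeta_t,C\zeta_t\rangle+\|\rho_t-\zeta_t\|^2=\langle\rho_t,\Phi_t\rho_t\rangle .
$$
The inequality $2\log\beta\le\beta$ gives $\beta_t\le2+2\psi_t$. Also $\langle r_t,\Phi_tr_t\rangle\le s_t$ by (10). Therefore
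$$
(1+\bar s_t)\langle\rho_t,\Phi_t\rho_t\rangle
=\beta_t\,\frac{\chi_t\langle r_t,\Phi_tr_t\rangle}{1+s_t}
\le2\chi_t\langle r_t,\Phi_tr_t\rangle+2\psi_t .
$$
By Lemma 4(2), the first two terms on the right of (13) sum to at most $8\epsilon\gamma(J)+4\,\mathsf S[\psi]$.

**Step 3: the third term.** Apply Lemma 4(1) with $h_t=\bar g_t-\zeta_t$. Since $\bar A_t\succeq\mathrm{Id}$ and $\|\zeta_t\|\le\|\rho_t\|$,
$$
(1+\bar s_t)\|\bar g_t\|^2\le\frac{\bar s_t}{1+\bar s_t}\le\bar c_t,\qquad
(1+\bar s_t)\|\zeta_t\|^2\le\frac{\beta_ts_t}{1+s_t}\le2c_t+2\psi_t .
$$
Using (9), Lemma 3 and $\epsilon\le1$,
$$
\mathsf S[\chi\langle u,r\rangle^2]\le\epsilon\,\mathsf S[2\bar c+4c+4\psi]\le26\epsilon\,\mathsf S[\bar c].
$$

**Step 4: conclusion.** Substitute these bounds into (13) and add $\frac12\mathsf S[\psi]$ to both sides. Lemma 3 then gives
$$
\mathbb E\Delta(I)\le8\epsilon\gamma(J)+52\epsilon\,\mathsf S[\bar c]+\tfrac92\,\mathsf S[\psi+V]
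\le8\epsilon\gamma(J)+61\epsilon\,\mathsf S[\bar c].
$$
Since $\mathsf S[\bar c]=2\,\mathbb E\gamma(I)$, the proposition follows. ∎

## References

[1] A. S. Bedi, A. Koppel, K. Rajawat and B. M. Sadler, "Nonstationary nonparametric online learning: Balancing dynamic regret and model parsimony," arXiv:1909.05442, 2019.

[2] L. Csató and M. Opper, "Sparse on-line Gaussian processes," *Neural Computation*, 2002.

[3] Y. Engel, S. Mannor and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Processing*, 2004.

[4] A. Koppel, G. Warnell, E. Stump and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *JMLR*, 2019.

[5] A. Koppel, H. Pradhan and K. Rajawat, "Consistent online Gaussian process regression without the sample complexity bottleneck," arXiv:2004.11094, 2020.

[6] M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," *APPROX/RANDOM*, 2016.

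[7] D. Calandriello, A. Lazaric and M. Valko, "Second-order kernel online convex optimization with adaptive sketching," *ICML*, 2017.

[8] R. Jézéquel, P. Gaillard and A. Rudi, "Efficient online learning with kernels for adversarial large scale problems," *NeurIPS*, 2019.

[9] J. Li and S. Liao, "Nearly optimal algorithms with sublinear computational complexity for online kernel regression," *ICML*, 2023.

[10] D. B. Rokhlin and G. A. Karapetyants, "Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation," arXiv:2604.25021, 2026.

[11] D. R. Burt, C. E. Rasmussen and M. van der Wilk, "Convergence of sparse variational inference in Gaussian processes regression," *JMLR*, 2020.

[12] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[13] W. Bialek, I. Nemenman and N. Tishby, "Predictability, complexity, and learning," *Neural Computation*, 2001.

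[14] Z. Wen, D. Precup, B. Van Roy and S. Singh, "Capacity-constrained continual learning," arXiv:2507.21479, 2025.

[15] A. Bhaskara, S. Lattanzi, S. Vassilvitskii and M. Zadimoghaddam, "Residual based sampling for online low rank approximation," *FOCS*, 2019.

[16] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, 1985.

[17] A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, 1988.

[18] M. W. Seeger, S. M. Kakade and D. P. Foster, "Information consistency of nonparametric Gaussian process methods," *IEEE Trans. Information Theory*, 2008.

[19] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Communications in Mathematical Physics*, 1978.

[20] I. Bogunovic, J. Scarlett and V. Cevher, "Time-varying Gaussian process bandit optimization," *AISTATS*, 2016.
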